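# The Cost of Convexifying the Follower in the Capacitated Vertex Separator Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bilevel model of the capacitated vertex separator problem, a leader deletes vertices from an $n$-vertex graph and a follower looks for a remaining component with more than $b$ vertices. Furini, Ljubić, Malaguti, and Paronuzzi convexify the follower with a linear program that has one commodity per vertex, and hence quadratic size on sparse graphs. We show that, for $b=n/2$, this size is optimal up to a factor $n^{o(1)}$, even among far weaker formulations. More generally, for every $\varepsilon>0$ there is $\gamma>0$ such that the following holds when $b$ is large and $n\le 2^{b^\gamma}$ is a multiple of $2b$. On some graph of maximum degree three, every linear relaxation with at most $nb^{1-\varepsilon}$ inequalities contains a point that deletes less than $2^{-b^\gamma}$ of a vertex, in total, from a connected set of more than $3b/2$ vertices. Auxiliary variables and equations are unrestricted, and the number of shores can be any $k\ge n/b$. Such a relaxation cannot imply the component, degree, or Benders inequalities, and its integrality gap exceeds $2^{b^\gamma}$ for some 0/1 cost vector. The bound is nearly tight: on bounded-degree graphs, $O(nb\log n)$ inequalities force a constant amount of deletion from every such set.

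**Keywords:** bilevel optimization • vertex separators • extended formulations • Benders decomposition • lower bounds

## 1. Introduction

A vertex separator must meet every connected set that is too large for a shore. We ask how many inequalities a linear program needs in order to enforce even a very weak fractional version of this condition. The underlying problem is the following.

**Definition 1** (Capacitated Vertex Separator Problem)**.** Let $G=(V,E)$ be a graph, and let $k\ge2$ and $b\ge1$ be integers. A set $S\subseteq V$ is a *separator* if $V\setminus S$ can be split into $k$ possibly empty *shores*, each of at most $b$ vertices, with no edge between different shores. The *capacitated vertex separator problem* (CVSP) is to find a smallest separator.

Furini et al. (2022) treat the CVSP as a Stackelberg game. The leader chooses the incidence vector $x$ of $S$, and the follower computes the order $\Phi(x)$ of a largest component of $G-S$. They convexify the condition $\Phi(x)\le b$ by penalization and by dualization. The second method starts from a linear program of Shen et al. (2012) with about $|V||E|$ constraints. On the larger min-max instances tested by Furini et al., that program was often too big for the solver to load.

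A common remedy for a large multicommodity model is to aggregate the commodities and accept a weaker bound. For spanning trees, for example, a single-commodity model of linear size implies all cut inequalities with right-hand side $1/(|V|-1)$ (see Magnanti and Wolsey 1995). We prove that the CVSP has no such remedy.

### 1.1. Notation

We write $n=|V|$, $x(C)=\sum_{v\in C}x_v$, and $f^+=\max\{f,0\}$. A vertex set is *connected* if it induces a connected subgraph.

**Definition 2** (Relaxation and Margin)**.** A *relaxation* of a CVSP instance is a system of linear equations and inequalities in $x$ and any auxiliary variables, whose projection on $x$ lies in $\mathbb R^V_{\ge0}$ and contains the incidence vector of every separator. Its *size* is its number of inequalities, including variable bounds. It has *margin* $\kappa>0$ if it implies

$$x(C)\ge\kappa\qquad\text{for every connected } C\subseteq V \text{ with } |C|>3b/2 .$$

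A relaxation may depend on the instance in any way and may have arbitrary real coefficients. A margin is a weak requirement: it tolerates a 50% excess over the capacity, and $\kappa$ may be very small.

### 1.2. Paper Contributions

Our main result is the following unconditional lower bound.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and $b_0$ with the following property. Let $b\ge b_0$, and let $n\le2^{b^\gamma}$ be a positive multiple of $2b$. Then there is an $n$-vertex graph of maximum degree three on which, for every $k\ge n/b$, every relaxation with margin $2^{-b^\gamma}$ has size greater than $nb^{1-\varepsilon}$.*

On these graphs, each of the three bilevel families of Furini et al. gives margin $1/6$, and their extended formulation has size $O(n^2)$. Taking $n=2b$ shows that the exponent 2 cannot be lowered. This remains true for every convexification by penalization with multipliers up to $2^{b^\gamma}$.

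For smaller capacities an improvement is possible. We obtain margin $1/24$ on every graph with $O(b(n+|E|)\log n)$ inequalities. Thus, in the range of Theorem 1, the optimal worst-case size for this margin on graphs of maximum degree three lies between $nb^{1-\varepsilon}$ and $O(nb\log n)$.

The margin assumption cannot simply be dropped. For $k=2$ and $n=2b$, the assignment model of Borndörfer et al. (1998) has linear size, but its relaxation deletes nothing when each vertex is placed half in each shore.

Section 2 relates the known inequalities to margins and proves the upper bound. Section 3 constructs the graphs, and Section 4 proves Theorem 1. Section 5 treats the min-max problem, and Section 6 lists what remains open.

### 1.3. Literature Review

Relaxations based on distances from every vertex underlie the partitioning algorithms of Even et al. (1999) and Lee (2019). We know of no earlier superlinear lower bound for arbitrary formulations that imply these relaxations or the bilevel inequalities.

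The known lower bounds for related problems concern strong approximation guarantees. Braun et al. (2018) treat constant-factor formulations of balanced separators with general demands. Pelleriti and Pokutta (2026a) prove an exponential bound for vertex cover, which is the case $b=1$, $k=n$, at factors below $7/6$. Theorem 1 concerns guarantees that compact formulations do attain, and determines the exponent of their size.

The closest result is the near-cubic bound of Pelleriti and Pokutta (2026b) for exact formulations of the spanning tree polytope of a complete graph. It also shows that a multicommodity model has nearly optimal size. Their proof, like ours, chooses a signed test after the formulation has been fixed. The single-commodity model mentioned above shows that spanning trees have small formulations once a polynomial weakening is allowed. Our bound survives a weakening by a factor $2^{b^\gamma}$.

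Several tools are borrowed. Working with slack functions goes back to Yannakakis (1991). Proposition 2 is a version of the entropy argument of Chan et al. (2016). The first step of Proposition 3 follows the approach to $\ell_1$ sampling of Talagrand (1990) and Cohen and Peng (2015). The upper bound combines the idea of color coding (Alon et al. 1995) with lossless expanders (see Capalbo et al. 2002).

### 1.4. An Example with Four Solutions

Suppose that $C$ consists of two large connected sets joined by a long path. Color the vertices $+$ or $-$, and delete a subdividing vertex wherever the color changes. Consider four colorings.

| Solution | Left set | Left half of path | Right half of path | Right set | Deletions on the path |
|---|---|---|---|---|---|
| $x^1$ | $+$ | $+$ | $-$ | $-$ | middle |
| $x^2$ | $-$ | $+$ | $+$ | $+$ | first |
| $x^3$ | $-$ | $-$ | $-$ | $+$ | last |
| $x^4$ | $-$ | $+$ | $-$ | $+$ | first, middle, last |

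The affine combination $\frac12(x^1+x^2+x^3-x^4)$ vanishes on $C$. An inequality cuts it off only if its slack at $x^4$ exceeds the sum of its slacks at the other three solutions.

Informally, an inequality concerned with the left end of the path cannot tell $x^4$ from $x^2$. One concerned with the right end cannot tell $x^4$ from $x^3$. In a small formulation, those concerned with the middle are too few to identify the colors of the two large sets, so they cannot tell $x^4$ from $x^1$. Section 4 proves averaged versions of these statements.

## 2. Compact Formulations and Their Margins

### 2.1. The Bilevel Inequalities

The inequalities of Furini et al. have the form

$$\sum_{v\in C}M_vx_v\ge |C|-b, \tag{1}$$

where $C$ is connected and the multipliers come from a spanning tree $T$ of $G[C]$.

- In a *component inequality*, $M_v$ is $|C|$ minus the order of a largest component of $T-v$.
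- In a *degree inequality*, $M_v=b(\deg_T(v)-1)+1$.
- In a *Benders inequality*, a root $l$ sends one unit along $T$ to every other vertex, and $M_v=a^l_v$ is the total flow entering and leaving $v$.

The Benders inequalities follow from their extended formulation (14), which has size $O(n(n+|E|))$.

**Observation 1.** *On a graph of maximum degree three, a relaxation has*

1. *margin $1/6$ if it implies a component, degree, or Benders inequality for each connected $C$ with $|C|>3b/2$;*
2. *margin $1/M$ if, for each such $C$, it implies some inequality (1) with multipliers in $[0,M]$;*
3. *margin $1/M$ if its integrality gap is at most $M$ for every 0/1 vector of deletion costs.*

**Proof.** In the three families the multipliers are at most $|C|$, $3b$, and $2|C|$, respectively. Also $|C|-b\ge\max\{|C|/3,\,b/2,\,1\}$. This gives the first two claims. For the third, the minimum of $x(C)$ over separators is at least 1. □

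Theorem 1 therefore applies in all three cases, with $M=2^{b^\gamma}$.

### 2.2. A Formulation with Pooled Commodities

For the upper bound, we let many vertices share a commodity.

**Proposition 1.** *Let $n\ge2$, let $0<\theta<1$, and let $p$ be a positive integer. Every CVSP instance has a relaxation of size $O(\theta^{-2}p(n+|E|)\log n)$ that implies*

$$\sum_{v\in V(T)}a_v^lx_v\ge|V(T)|-\frac b{1-\theta}$$

*for every subtree $T$ with at most $p$ vertices and every root $l$ of $T$. In particular, size $O(b(n+|E|)\log n)$ suffices for margin $1/24$.*

**Proof.** Put $\Delta=\lceil\theta^{-1}\ln(3n)\rceil$, and take a set $\mathcal P$ of $\lceil e^2p\Delta/\theta\rceil$ commodities. Each vertex $v$ draws $\Delta$ commodities uniformly and independently, forming a set $\Gamma(v)$. Write $\Gamma(W)=\bigcup_{v\in W}\Gamma(v)$.

Let $|W|=i\le p$. Each draw made by $W$ repeats an earlier one with conditional probability at most $\theta/e^2$. The probability of at least $j=\lceil\theta i\Delta\rceil$ repeats is at most $\binom{i\Delta}{j}(\theta/e^2)^j\le e^{-j}\le(3n)^{-i}$. By a union bound, we can fix $\Gamma$ so that

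$$|\Gamma(W)|\ge(1-\theta)\Delta|W|\qquad\text{whenever }|W|\le p. \tag{2}$$

Use variables $x\in[0,1]^V$ and $\sigma\ge0$, with the constraints

$$\begin{aligned}
\sum_{c\in\mathcal P}\sigma_{vc}&\le b\Delta &&v\in V,\\
|\sigma_{vc}-\sigma_{v'c}|&\le x_v+x_{v'} &&vv'\in E,\ c\in\mathcal P,\\
\sigma_{vc}&\ge1 &&v\in V,\ c\in\Gamma(v).
\end{aligned}$$

Given a separator $S$, let $C_v$ be the component of $v$ in $G-S$, with $C_v=\{v\}$ for $v\in S$. The choice $\sigma_{vc}=\mathbf 1[c\in\Gamma(C_v)]$ is feasible, so this system is a relaxation.

For $u\in V(T)$, let $d(u)$ be the sum of $x_v+x_{v'}$ over the edges $vv'$ of the tree path from $l$ to $u$. The constraints give $\sigma_{lc}\ge1-d(u)$ for $c\in\Gamma(u)$. By (2),

$$b\Delta\ge\int_0^1\big|\Gamma(\{u:1-d(u)>\xi\})\big|\,d\xi\ge(1-\theta)\Delta\sum_{u\in V(T)}(1-d(u)).$$

Since $\sum_ud(u)=\sum_va_v^lx_v$, the stated inequality follows.

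Finally, take $\theta=1/4$ and $p=2b$. A connected set $C$ with $|C|>3b/2$ contains a tree with $\lfloor3b/2\rfloor+1\le2b$ vertices. Its inequality has right-hand side at least $b/6$ and coefficients at most $4b$. Hence $x(C)\ge1/24$. □

## 3. A Family of Hard Graphs

### 3.1. Parameters

Fix an integer $s\ge2$ with $3/(s+1)<\varepsilon$. Put $t=6s$ and $\gamma=1/(2t(s+1))$. Asymptotic notation refers to $b\to\infty$, with constants depending only on $s$. All estimates are uniform in $n$, and $b$ is assumed sufficiently large.

Let $q$ be the largest even integer with $400tq^{s+1}\le b$, and set

$$m=\frac n{2b},\qquad N=q^s,\qquad w=\Big\lfloor\frac b{0.52N}\Big\rfloor,$$

$$L=\lfloor q^{1/t}\rfloor,\qquad D=\Big\lfloor\frac N{L^{4s+2}}\Big\rfloor,\qquad\kappa=2^{-L/10},\qquad\delta=\kappa^5 .$$

Then $w\ge400tq$ and $1.9b\le Nw\le b/0.52$. Moreover, $b^\gamma\le L/10$ and $mN^2/q=\Theta(nb^{1-3/(s+1)})$. Consequently,

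$$n\le1/\kappa,\qquad\kappa\le2^{-b^\gamma},\qquad nb^{1-\varepsilon}\le mN^2/q. \tag{3}$$

### 3.2. The Graph

For an absolute constant $d_0$ and every large even $N$, there is a $d_0$-regular graph $X$ on $N$ vertices in which any two disjoint sets of at least $N/100$ vertices are joined by an edge. This follows from the existence of spectral expanders and the expander mixing lemma (Hoory et al. 2006). Identify the vertex set $U$ of $X$ with $\mathbb Z_q^s$, and call it the *bulk*.

**Observation 2.** *Every $W\subseteq U$ with $|W|\ge0.45N$ contains a set of at least $0.44N$ vertices that is connected in $X$.*

**Proof.** If all components of $X[W]$ had fewer than $N/100$ vertices, they could be grouped into two nonadjacent sets of at least $N/100$ vertices each. So some component has at least $N/100$ vertices, and fewer than $N/100$ vertices of $W$ lie outside it. □

Add *layers* $Z_1,\dots,Z_t$, each a new copy of $\mathbb Z_q^s$, and put $Z_0=Z_{t+1}=U$. For $1\le i\le t+1$, join a vertex of $Z_{i-1}$ to a vertex of $Z_i$ if their labels agree outside coordinate $i\bmod s$. Let $H$ be the resulting graph, including the edges of $X$.

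Replace each bulk vertex of $H$ by a path on $w$ vertices, and each other vertex by a path on $2q$ vertices. Replace each edge of $H$ by a *link*: a new vertex adjacent to one vertex of each of the two corresponding paths. Different links use different path vertices, so the maximum degree is three.

At most $4tqN\le0.01Nw$ vertices lie outside the bulk paths. The total is therefore at most $1.01Nw\le2b$. Add isolated vertices to reach exactly $2b$. The graph $G$ of Theorem 1 is the disjoint union of $m$ copies of the result.

### 3.3. Separators

Let $Y$ be the set of colorings $y\in\{\pm1\}^U$ that use each color at most $0.51N$ times. Then $|Y|\ge2^{N-1}$. Let $Z$ consist of the vertices in layers $1,\dots,t$ of all $m$ copies of $H$.

Given $y\in Y$ and $z\in\{\pm1\}^Z$, color every copy of the bulk by $y$ and color $Z$ by $z$. Let $S(y,z)$ be the set of links whose edges have differently colored ends.

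**Observation 3.** *For every $k\ge n/b$, the set $S(y,z)$ is a separator, and $|S(y,z)|\le n/100$.*

**Proof.** Each path and each surviving link inherits a color. Within a copy, the two color classes are nonadjacent, and each has at most $0.52Nw\le b$ vertices. Since the copy has $2b$ vertices, its isolated vertices fit in the remaining space of these two shores. This uses $2m=n/b$ shores. There are at most $0.01Nwm\le n/100$ links. □

### 3.4. Routes

A *route* is a walk $P=(v_0,\dots,v_{t+1})$ in one copy of $H$, with $v_i\in Z_i$. Its *inner vertices* are $v_1,\dots,v_t$, and its *trunk* is $(v_{s+1},\dots,v_{5s})$. A uniform random route is obtained by choosing a copy and a starting vertex uniformly, and redrawing coordinate $i\bmod s$ at step $i$.

We divide the layers into three *zones*. Each zone has its own *near* and *far* layers.

| Zone | Layers | Near layers | Far layers |
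|---|---|---|---|
| 1 | $1,\dots,2s$ | $1,\dots,3s$ | $3s+1,\dots,6s$ |
| 2 | $2s+1,\dots,4s$ | $s+1,\dots,5s$ | $1,\dots,s$ and $5s+1,\dots,6s$ |
| 3 | $4s+1,\dots,6s$ | $3s+1,\dots,6s$ | $1,\dots,3s$ |

Let $\pi\in\{\pm1\}^Z$ equal $+1$ on layers $1,\dots,3s$ and $-1$ on the others.

**Observation 4.** *Routes have the following properties.*

1. *Each vertex of $Z$ lies on a random route with probability $1/(mN)$.*
2. *Given the trunk of a random route, its endpoints are independent and uniform in the bulk of that copy.*
3. *Fix a zone and the part of a route in that zone. The routes containing this part can be partitioned into groups of $N$, so that the routes of a group use distinct vertices in every far layer.*

**Proof.** Redrawing a coordinate preserves the uniform distribution. Any $s$ consecutive steps, in either direction, redraw all coordinates. This proves the first two claims.

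For the third, let $u\in\mathbb Z_q^s$. Add to the label of $v_i$ the vector that agrees with $u$ on the coordinates redrawn between layer $i$ and the zone, and is zero elsewhere. This defines an action of $\mathbb Z_q^s$ on routes. It fixes the vertices in the zone and shifts every far vertex by $u$. Its orbits are the required groups. □

## 4. The Lower Bound

Suppose that a relaxation of size at most $nb^{1-\varepsilon}$ has margin $2^{-b^\gamma}$. By (3), it has margin $\kappa$.

Fix one feasible point of the relaxation above each separator $S(y,z)$. Let $g_j(y,z)$ be the slack of inequality $j$ at that point. Discard slack functions that vanish identically, scale the others to have maximum 1, and add $g_0=1$. We obtain

$$g_0,\dots,g_r:\ Y\times\{\pm1\}^Z\to[0,1],\qquad r\le nb^{1-\varepsilon}\le mN^2/q.$$

Expectations are over uniform $z$ unless stated otherwise.

### 4.1. Each Inequality Watches Few Vertices

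**Proposition 2.** *For every $j$ and $y$ there is a set $J_j(y)\subseteq Z$ of size $O(L)$ with the following property. For every $t$-element set $F\subseteq Z\setminus J_j(y)$ and every coloring $\tau$ of $F$,*

$$0.99\le\frac{\mathbb E[g_j(y,z)+\delta\mid z_F=\tau]}{\mathbb E[g_j(y,z)+\delta]}\le1.01. \tag{4}$$

**Proof.** Consider the distribution on $z$ proportional to $g_j(y,z)+\delta$. Its density with respect to the uniform distribution is at most $2/\delta$, so its relative entropy is at most $\ln(2/\delta)\le L$.

If a $t$-element set $F$ violates (4), the marginal on $F$ is at total variation distance at least $0.01\cdot2^{-t}$ from uniform. By Pinsker's inequality, that marginal has relative entropy at least $2\cdot10^{-4}4^{-t}$.

Relative entropy with respect to a product distribution is superadditive over disjoint sets of coordinates. A maximal family of disjoint violating sets therefore has $O(L)$ members. Let $J_j(y)$ be its union. □

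Index $j$ *watches* a route under $y$ if $J_j(y)$ contains an inner vertex of the route. It watches the route *in a zone* if such a vertex lies in that zone.

### 4.2. A Small Space of Functions Ignores Most Far Vertices

Proposition 2 controls each slack only up to a relative error of 1%. This is too coarse for a margin as small as $\kappa$, because combinations of slacks can nearly cancel. The next proposition controls all linear combinations of a few functions, relative to their magnitude after cancellation. Put $\eta=2^{-t-1}/100$.

**Proposition 3.** *Let $(h_j)$ be at most $D$ functions from $\{\pm1\}^Z$ to $[0,1]$. Let $A_1,\dots,A_N\subseteq Z$ have a common size $a\le4s$; these sets may overlap. Let $F_1,\dots,F_N\subseteq Z$ be nonempty, pairwise disjoint, and disjoint from $\bigcup_iA_i$. Write $\chi_i=\prod_{v\in F_i}z_v$, and let $\mathbb E_i$ denote expectation conditional on $z=\pi$ on $A_i$.*

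*Then, for all but $O(L^{4s+1}D)$ indices $i$, every linear combination $f=\sum_j\alpha_jh_j$ satisfies*

$$\big|\mathbb E_i[\chi_if^+]\big|\le\eta\,\big(\mathbb E_i|f|+\delta\|\alpha\|_1\big). \tag{5}$$

We use the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12) in the following form. If the $\chi_i$ are independent uniform signs, $\mathcal B$ is a bounded set of vectors, and $\rho>0$, then

$$\mathbb E\exp\Big(\frac\rho2\sup_{u\in\mathcal B}\Big|\sum_i\chi_iu_i^+\Big|\Big)\le\mathbb E\exp\Big(\rho\sup_{u\in\mathcal B}\Big|\sum_i\chi_iu_i\Big|\Big). \tag{6}$$

**Proof of Proposition 3.** Let $\mathcal E$ be the set of indices for which (5) fails. For $i\in\mathcal E$, choose a violating function $f_i$ with coefficient vector $\alpha^i\ne0$. Scale it so that $\mathbb E_i|f_i|+\delta\|\alpha^i\|_1=1$, and replace $\chi_i$ by $-\chi_i$ if necessary. Then

$$\mathbb E_i[\chi_if_i^+]>\eta,\qquad\mathbb E_i|f_i|\le1,\qquad|f_i|\le1/\delta. \tag{7}$$

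For $\mathcal A\subseteq\mathcal E$, let $\mathcal U\subseteq\mathbb R^{\mathcal A}$ be the space of all vectors $(\langle\alpha^i,\xi\rangle)_{i\in\mathcal A}$ as $\xi$ varies. Let $\Pi$ be the orthogonal projection on $\mathcal U$. The *leverage* of $i\in\mathcal A$ is

$$\ell_i(\mathcal A)=\Pi_{ii}=\max_{\xi:\,\langle\alpha^i,\xi\rangle\neq0}\frac{\langle\alpha^i,\xi\rangle^2}{\sum_{i'\in\mathcal A}\langle\alpha^{i'},\xi\rangle^2}.$$

Leverages lie in $(0,1]$, sum to $\dim\mathcal U\le D$, and do not increase when $\mathcal A$ grows.

For $R\subseteq Z$, put $\mathcal A(R)=\{i\in\mathcal E:A_i\subseteq R\}$. From now on, $\mathcal A$ denotes the random set $\mathcal A(\{v:z_v=\pi_v\})$.

*Step 1: A pointwise estimate.* Condition on $\mathcal A$. The $\chi_i$ remain independent uniform signs. Write $\ell_i=\ell_i(\mathcal A)$, and let

$$\mathcal B=\Big\{u\in\mathcal U:\sum_i\sqrt{\ell_i}\,|u_i|\le1\Big\}.$$

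For $u\in\mathcal B$,

$$|\langle\chi,u\rangle|=|\langle\Pi\chi,u\rangle|\le\max_i\frac{|(\Pi\chi)_i|}{\sqrt{\ell_i}}.$$

Since $\sum_{i'}\Pi_{ii'}^2=\ell_i$, each $(\Pi\chi)_i/\sqrt{\ell_i}$ is a sum of independent signs whose squared coefficients add up to 1. The right side of (6) is thus at most $2Ne^{\rho^2/2}$.

Take $\rho=\sqrt{2L}$. By Markov's inequality, the supremum on the left of (6) is at most $2\rho$, except with probability $2Ne^{-L}$. The vector $(f_i(z))_{i\in\mathcal A}$ belongs to $\mathcal U$ for every $z$. By homogeneity, outside an event of probability at most $2Ne^{-L}$,

$$\sum_{i\in\mathcal A}\chi_if_i^+\le2\rho\sum_{i\in\mathcal A}\sqrt{\ell_i(\mathcal A)}\,|f_i|. \tag{8}$$

*Step 2: A tail bound for the leverages.* Let $R$ contain each element of $Z$ independently with probability $1/(2L)$. Put $\mu_i=\mathbb E_R\,\ell_i(\mathcal A(R\cup A_i))$. Then

$$(2L)^{-a}\sum_{i\in\mathcal E}\mu_i=\mathbb E_R\sum_{i\in\mathcal A(R)}\ell_i(\mathcal A(R))\le D. \tag{9}$$

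Under the conditioning of $\mathbb E_i$, the set $\{v:z_v=\pi_v\}$ contains $A_i$, and contains each other element independently with probability $1/2$. It can therefore be coupled to contain $L$ independent copies $R_1,\dots,R_L$ of $R$.

If $\ell_i(\mathcal A)>2\mu_i$, monotonicity gives $\ell_i(\mathcal A(R_c\cup A_i))>2\mu_i$ for every $c=1,\dots,L$. By Markov's inequality and independence, this has probability at most $2^{-L}=\delta^2$. Together with (7), we obtain

$$\mathbb E_i\big[\sqrt{\ell_i(\mathcal A)}\,|f_i|\big]\le\sqrt{2\mu_i}+\delta. \tag{10}$$

*Step 3: Summation.* Each $i\in\mathcal E$ belongs to $\mathcal A$ with probability $2^{-a}$. Hence (7), (8), and (10) give

$$\eta|\mathcal E|\le2^a\,\mathbb E\sum_{i\in\mathcal A}\chi_if_i^+\le2\rho\sum_{i\in\mathcal E}\sqrt{2\mu_i}+|\mathcal E|\Big(2\rho\delta+\frac{2^{a+1}Ne^{-L}}\delta\Big).$$

The last parenthesis is $o(1)$, because $N\le2^{L/10}$ and $\delta=2^{-L/2}$. By (9) and the Cauchy–Schwarz inequality,

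$$\frac\eta2|\mathcal E|\le4\sqrt{L\,|\mathcal E|\,(2L)^aD}.$$

Thus $|\mathcal E|\le64\eta^{-2}L(2L)^aD=O(L^{4s+1}D)$. □

### 4.3. Regular Routes

Fix a route and a zone. Let $\mathbb E_\circ$ denote expectation conditional on $z=\pi$ on the near vertices of the route. For a coloring $\tau$ of its far vertices, let $\mathbb E_\tau$ impose $\tau$ as well. We call $\mathbb E_\circ$ and the $\mathbb E_\tau$ the *expectations of the zone*.

**Definition 3** (Regular Route)**.** A route is *regular for $y$* if fewer than $D$ indices watch it under $y$, and each zone has the following property. Let $f=\sum_j\alpha_jg_j(y,\cdot)$ involve only $j=0$ and indices that watch the route in that zone under $y$. Then any two expectations $\mathbb E',\mathbb E''$ of the zone satisfy

$$|\mathbb E'h-\mathbb E''h|\le0.03\big(\mathbb E'|f|+\delta\|\alpha\|_1\big)\qquad\text{for }h=f\text{ and }h=|f|. \tag{11}$$

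**Proposition 4.** *A random route is regular for $y$ with probability $1-o(1)$, uniformly in $y\in Y$.*

**Proof.** By Proposition 2 and Observation 4(1), the expected number of watching indices is

$$O\Big(\frac{(r+1)L}{mN}\Big)=O\Big(\frac N{L^{6s-1}}\Big)=o(D).$$

The last equality uses $s\ge2$. So fewer than $D$ indices watch the route, with probability $1-o(1)$.

Fix a zone, a nonempty set of its far layers, and a part of a route in the zone that is watched by fewer than $D$ indices. Apply Proposition 3 to each group of Observation 4(3). The functions are $g_0$ and the watching $g_j(y,\cdot)$. The set $A_i$ consists of the near vertices of the $i$th route, and $F_i$ of its vertices in the chosen far layers.

Inequality (5) fails for a fraction $O(L^{4s+1}D/N)=O(1/L)$ of each group. There are at most $3\cdot2^t$ choices of a zone and a set of far layers. With probability $1-o(1)$, the route therefore satisfies (5) for all of them.

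Consider such a route and a function $f$ as in Definition 3. Put $\nu=\mathbb E_\circ|f|+\delta\|\alpha\|_1$. Expanding the product in

$$\mathbb E_\tau f^+=\mathbb E_\circ\Big[f^+\prod_{v\text{ far}}(1+\tau_vz_v)\Big]$$

gives $|\mathbb E_\tau f^+-\mathbb E_\circ f^+|\le2^t\eta\nu$. The same holds for $(-f)^+$. Hence $|\mathbb E_\tau h-\mathbb E_\circ h|\le\nu/100$ for $h\in\{f,|f|\}$.

It follows that $|\mathbb E'h-\mathbb E''h|\le0.02\nu$ and that $0.99\nu\le\mathbb E'|f|+\delta\|\alpha\|_1$. These two bounds imply (11). □

### 4.4. Two Nearly Opposite Colorings

For zone 2, the expectation $\mathbb E_\circ$ depends only on the trunk $K$ of the route. We denote it by $\mathbb E_K$.

**Proposition 5.** *There are $y,y'\in Y$, a route $P$ with trunk $K$, and sets $U^+,U^-$ in the bulk of its copy such that:*

1. *$P$ is regular for both $y$ and $y'$;*
2. *the same indices watch $P$ in zone 2 under $y$ and under $y'$, and each of them satisfies $|\mathbb E_Kg_j(y,\cdot)-\mathbb E_Kg_j(y',\cdot)|\le\delta$;*
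3. *$U^+$ and $U^-$ are connected in $X$, have at least $0.44N$ vertices each, and contain $v_0$ and $v_{t+1}$, respectively;*
4. *$(y,y')=(+1,-1)$ on $U^+$, and $(y,y')=(-1,+1)$ on $U^-$.*

**Proof.** Call $y$ *suitable* for a trunk if at least 95% of the routes with that trunk are regular for $y$. By Proposition 4 and averaging, there is a trunk $K$ for which at least half of $Y$ is suitable.

For a suitable $y$, fewer than $D$ indices watch the vertices of $K$ in zone 2. Record these indices, together with the integers $\lfloor\mathbb E_Kg_j(y,\cdot)/\delta\rfloor$. Since $r+1\le n^2\le2^{L/5}$, the number of possible records is at most

$$\big(1+(r+1)(1+1/\delta)\big)^D\le2^{LD}=2^{o(N)}.$$

Some record is therefore shared by $2^{N-o(N)}$ suitable colorings.

Kleitman (1966) proved that a subset of $\{\pm1\}^N$ of Hamming diameter at most $2d<N$ has at most $\sum_{i\le d}\binom Ni$ elements. For $d=\lceil0.48N\rceil$, this bound is $2^{N-\Omega(N)}$. Hence two suitable colorings $y,y'$ with the same record differ on at least $0.96N$ vertices.

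The sets where $(y,y')$ equals $(+1,-1)$ and $(-1,+1)$ have at most $0.51N$ vertices each, so they have at least $0.45N$ each. Observation 2 gives connected subsets $U^+$ and $U^-$ of at least $0.44N$ vertices.

By Observation 4(2), a random route with trunk $K$ starts in $U^+$ and ends in $U^-$ with probability at least $0.44^2>0.19$. It fails to be regular for $y$ or for $y'$ with probability at most $0.1$. Some route thus has all four properties. □

### 4.5. Proof of Theorem 1

Take the objects of Proposition 5. Let $C\subseteq V$ consist of the paths and links that represent the connected subgraph $X[U^+]\cup P\cup X[U^-]$ of $H$. Then $C$ is connected and $|C|\ge0.88Nw>3b/2$. The relaxation therefore implies $x(C)\ge\kappa$.

By the affine Farkas lemma, there are $\alpha_0,\dots,\alpha_r\ge0$ with

$$|C\cap S(\tilde y,z)|-\kappa=\sum_{j=0}^r\alpha_jg_j(\tilde y,z)\qquad\text{for all }\tilde y\in Y\text{ and all }z. \tag{12}$$

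Each $g_j$ attains the value 1, so $\alpha_j\le n$ and $1+\sum_j\alpha_j\le n^3$. Put $\zeta=\delta n^3$. By (3), $\zeta\le\kappa^2$.

Partition the indices according to what they watch under $y'$:

- class 2 contains those that watch $P$ in zone 2;
- class 1 contains the remaining ones that watch $P$ in zone 1;
- class 3 contains the remaining ones that watch $P$ in zone 3;
- class 0 contains those that do not watch $P$.

Let $\varphi_i(z)$ be the sum of $\alpha_jg_j(y',z)$ over class $i$, and put $f_i=1-\varphi_i$ for $i=1,2,3$. Define $\bar f_2$ like $f_2$, with the same indices, but evaluated at $y$. Inequality (11) applies to $f_i$ in zone $i$ and, by Proposition 5(2), to $\bar f_2$ in zone 2. In each case the term $\delta\|\cdot\|_1$ in (11) is at most $\zeta$.

Write $(+-)$ for the event that $z=+1$ on $v_1,\dots,v_{3s}$ and $z=-1$ on $v_{3s+1},\dots,v_t$. Define $(++)$ and $(--)$ likewise. The corresponding conditional expectation $\mathbb E_{+-}$ is an expectation of every zone. Also, $\mathbb E_{++}$ is an expectation of zone 1, and $\mathbb E_{--}$ is one of zone 3.

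The sets $U^+$ and $U^-$ are monochromatic under $y$ and under $y'$. So $|C\cap S|$ counts the color changes along $P$, as in Section 1.4. There is one change for $y$ with $(+-)$, one for $y'$ with $(++)$, and one for $y'$ with $(--)$. There are three for $y'$ with $(+-)$. Since all terms on the right of (12) are nonnegative,

$$\bar f_2\ge0\ \text{ on }(+-),\qquad f_1\ge\kappa+\varphi_0\ \text{ on }(++),\qquad f_3\ge\kappa+\varphi_0\ \text{ on }(--), \tag{13}$$

$$f_1+f_2+f_3=\kappa+\varphi_0\quad\text{on }(+-). \tag{14}$$

Put

$$\omega=\kappa+\mathbb E_{+-}\varphi_0\ge\kappa,\qquad\beta=\mathbb E_{++}f_1+\mathbb E_{--}f_3\ge0.$$

*Class 0.* For $j$ in this class, (4) gives $\mathbb E_{++}g_j(y',\cdot)\ge0.98\,\mathbb E_{+-}g_j(y',\cdot)-\delta$, and the same bound for $\mathbb E_{--}$. Summing with weights $\alpha_j$ and using (13), we obtain

$$\beta\ge1.96\,\omega-2\zeta. \tag{15}$$

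*Classes 1 and 3.* By (13), $f_1$ is nonnegative on $(++)$ and $f_3$ is nonnegative on $(--)$. Apply (11) with $\mathbb E'=\mathbb E_{++}$ and $\mathbb E'=\mathbb E_{--}$, respectively. This gives

$$\mathbb E_{+-}(f_1+f_3)\ge0.97\beta-2\zeta,\qquad\mathbb E_{+-}(|f_1|+|f_3|)\le1.03\beta+2\zeta. \tag{16}$$

*Class 2.* Since $\bar f_2\ge0$ on $(+-)$, regularity for $y$ gives $\mathbb E_K\bar f_2\ge-\zeta$. Proposition 5(2) then gives $\mathbb E_Kf_2\ge-2\zeta$. By regularity for $y'$,

$$\mathbb E_{+-}f_2\ge-0.03\,\mathbb E_{+-}|f_2|-3\zeta.$$

From (14) and (16) we have $\mathbb E_{+-}|f_2|\le\omega+1.03\beta+2\zeta$. Hence

$$\mathbb E_{+-}f_2\ge-0.03\,\omega-0.04\beta-4\zeta. \tag{17}$$

Take expectations in (14), insert (16) and (17), and then use (15):

$$1.03\,\omega\ge0.93\beta-6\zeta\ge1.82\,\omega-8\zeta.$$

Thus $\kappa\le\omega\le11\zeta\le11\kappa^2$, which is false for large $b$. □

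## 5. Extension to the MinMaxC

In the MinMaxC, the leader deletes at most $B$ vertices and minimizes $\Phi(x)$. Its formulations use a variable $\lambda$ for the follower's value.

**Corollary 1.** *Let $\varepsilon$ and $\gamma$ be as in Theorem 1. For every sufficiently large even $n$ there is an $n$-vertex graph of maximum degree three such that the following holds whenever $n/100\le B<n$. Consider a linear system whose projection on $(x,\lambda)$ lies in $\mathbb R^V_{\ge0}\times\mathbb R$ and contains $(x,\Phi(x))$ for all binary $x$ with $x(V)\le B$. Suppose that, for each connected $C$, it implies an inequality*

$$\lambda\ge|C|-\sum_{v\in C}M_vx_v\qquad\text{with }0\le M_v\le2^{(n/2)^\gamma}.$$

*Then it has at least $n^{2-\varepsilon}/2$ inequalities.*

**Proof.** Use the graph of Section 3 with $b=n/2$, and add the inequality $\lambda\le b$. By Observation 3, the new system has a feasible point above every $S(y,z)$. These are the only separators used in Section 4. As in Observation 1, the system implies $x(C)\ge2^{-b^\gamma}$ for every connected $C$ with $|C|>3b/2$. It therefore has more than $n(n/2)^{1-\varepsilon}$ inequalities, and this number is at least $n^{2-\varepsilon}/2+1$ for large $n$. □

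The relaxation of the model of Shen et al. (2012), in the form used by Furini et al., satisfies these assumptions with the Benders multipliers. Its size $O(n^2)$ on these graphs is therefore optimal within this class, up to a factor $n^{o(1)}$.

## 6. Conclusions

The follower's problem can be solved in linear time. Yet for $b=n/2$, a linear relaxation of $\Phi(x)\le b$ can need nearly quadratic size on graphs of maximum degree three, even with margin only $2^{-b^\gamma}$. For smaller capacities, pooling reduces the number of commodities from $n$ to $O(b\log n)$ at constant margin. In the range of Theorem 1, no further power of $b$ can be saved.

These results are asymptotic and concern worst-case graphs. They apply to formulations that imply a whole family of inequalities, or that serve all 0/1 cost vectors. They do not bound the number of cuts that a branch-and-cut method needs for one objective.

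Three questions remain open. The first is whether the bound holds for every positive margin, however small. The second is whether dense graphs require nearly $b|E|$ inequalities for constant margin. The third is whether semidefinite formulations can be smaller.
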